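\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\B{\mathbb{B}}
\def\W{\mathbb{W}}
\def\sX{\mathcal{X}}
\def\sW{\mathcal{W}}
\def\sZ{\mathcal{Z}}
\def\sP{\mathcal{P}}
\def\sS{\mathcal{S}}
\def\sU{\mathcal{U}}
\def\sR{\mathcal{R}}
\def\sK{\mathcal{K}}
\def\sE{\mathcal{E}}
\def\sL{\mathcal{L}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}

\title[Wasserstein Ambiguity Propagation without Contraction]
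{Infinite-Horizon Propagation of Wasserstein Ambiguity Sets
for Bounded Dynamics without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how a Wasserstein ambiguity of radius $\theta>0$, injected at every
step, propagates through a non-linear stochastic system over an unbounded
horizon. Methods that enclose each pushforward set in a ball rely on
contraction to remain accurate. We show that the exact sets need neither
contraction nor continuity. For any Borel dynamics on a bounded state space,
they converge exponentially in total variation to a limit set that does not
depend on the initial distribution. Their worst-case probabilities can be
bounded with relative error $\epsilon$, at all times, by linear programs whose
size does not depend on the horizon. In fixed dimension and for Gaussian or
bounded noise, this size is polynomial in $1/\theta$ and $1/\epsilon$. These
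results allow the perturbation to depend on the state. If the unknown noise is
required to be independent of the state, we prove that approximating the
worst-case probability over all times is undecidable. This holds for a scalar
continuous piecewise affine system with Gaussian nominal noise, and for a planar
one if the noise law is also constant in time. Finally, for Lipschitz dynamics
on a compact set with atomless noise, we give necessary and sufficient
conditions for iterative quantization to have an infinite-horizon guarantee.
\end{abstract}

\maketitle

\section{Introduction}

The distributions that drive a stochastic system are usually known only
approximately, and a numerical method that propagates them adds an error at each
step. Both effects can be described by a Wasserstein ball around the
distribution that enters the dynamics. A formal prediction must account for
every distribution that can be reached through a sequence of such balls.

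Figueiredo, Adams, Mohajerin Esfahani and Laurenti \cite{source} do this for a
non-linear map $f$ by enclosing the pushforward of a ball in a new ball, centered
at a discrete distribution, and iterating. If $f$ has Lipschitz constant
$\sL_f<1$ and each step contributes an error $\theta$, their radius is
asymptotically at most $\sL_f\theta/(1-\sL_f)$ \cite[Theorem 7.1]{source}.
Without contraction the radius can grow to the scale of the state space. In
their Mountain Car benchmark, the bound after $50$ steps is $3.18$, while the
estimated error is $0.068$. Such growth could reflect a real instability of the
reachable distributions, or only the loss incurred by enclosing them in balls.
We therefore ask: can the reachable distributions be computed, with arbitrarily
little conservatism and for all times, when nothing is known about stability?

On a bounded state space, the answer depends on the model of ambiguity. The ball
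used in \cite{source} contains perturbations that depend on the state. For this
model, and for the state-by-state ambiguity of robust Markov decision processes,
the answer is yes for every Borel map $f$, including chaotic and discontinuous
ones. The reason is that a Wasserstein budget can move a small amount of mass
anywhere, so one admissible evolution can gradually copy another. For unknown
noise that is independent of the state, as in the problem posed in
\cite{additive}, the answer is no, already for scalar systems.

Our contributions, all for a bounded state space and a radius $\theta>0$, are as
follows:
\begin{itemize}
\item {\bf Stability of the exact sets}: in both state-dependent models, the
exact sets forget the initial distribution exponentially fast
(Theorem~\ref{th:forget}), and their sensitivity to the radius is bounded
uniformly in time (Theorem~\ref{th:radius}). The constants do not depend on $f$.
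\item {\bf Algorithm and accuracy}: in the same models, finitely many linear
programs give sound bounds on worst-case probabilities with relative error
$\epsilon$ at all times (Theorem~\ref{th:lp}). For piecewise affine dynamics with
Gaussian noise in fixed dimension, the running time is polynomial in $1/\theta$
and $1/\epsilon$ (Corollary~\ref{cor:poly}).
\item {\bf What replaces contraction}: for atomless noise, we identify the
worst-case error of the quantization scheme of \cite{source}
(Proposition~\ref{prop:scheme}). For Lipschitz $f$ on a compact set, we
characterize when it vanishes uniformly in time and when it is asymptotically
$O(\theta)$ (Theorem~\ref{th:converse}).
\item {\bf Undecidability under independence}: for state-independent noise, no
algorithm distinguishes a worst-case probability of $1$ from one of at most
$4/5$ over an unbounded horizon. One dimension suffices if the noise law may vary
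in time, and two if it may not (Theorem~\ref{th:undecidable}).
\end{itemize}

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:bounds}
and~\ref{sec:algorithm} contain the time-uniform bounds and the algorithm.
Section~\ref{sec:scheme} treats iterative quantization, and
Section~\ref{sec:independent} treats independent noise. The proofs are in
Appendix~\ref{sec:proofs}.

\section{Related Works}

Aolaritei et al.\ \cite{aolaritei} describe pushforwards of optimal transport
balls by transforming the transport cost, with tractable formulas for linear
systems. The non-linear methods of \cite{source,additive} propagate a center and
a radius, and their infinite-horizon theorems assume $\sL_f<1$. Lipschitz-based
propagation of balls is also used in recent work on motion planning
\cite{learn}. Time-uniform perturbation bounds for Markov chains are known under
Wasserstein ergodicity \cite{rudolf}. The sufficiency parts of
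Theorem~\ref{th:converse} use that standard argument. Its necessity parts are in
the spirit of Datko's stability theorem \cite{datko}.

State-by-state ambiguity is the rectangular model of robust dynamic programming
\cite{iyengar}, used with Wasserstein balls in \cite{yang,gracia}. Shi et al.\
\cite{shi} show that rectangular total variation ambiguity bounds the span of the
robust value function independently of the discount factor. This is the closest
precedent we know for Theorem~\ref{th:forget}, whose proof is a version of
Doeblin's coupling. Our theorem concerns whole sets of distributions, and it also
covers a budget shared between states. For a single step, the concavity of the
worst case in $\theta^\rho$ and the use of distances to a set as transport costs
are standard \cite{blanchet,gao}. We use them to show that discretization errors
do not accumulate.

Non-rectangular ambiguity is known to cause NP-hardness \cite{wiesemann}.
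Undecidability is known for unobservable Markov decision processes \cite{madani},
where the transition probabilities are specified exactly, and for noiseless
planar piecewise affine maps \cite{koiran}. Noise often restores computability
\cite{braverman}. In our setting the adversary can perturb the noise law freely
within a ball, so a simulated computation must be protected against it. We do so
with a continuous analogue of algebraic manipulation detection codes
\cite{cramer}.

\section{Preliminaries}

\subsection{Notation}
We write $\sP(\sX)$ for the Borel probability distributions on $\sX$, and
$f\#\mu$ for the pushforward of $\mu$ by $f$. Inequalities between measures hold
setwise, and inequalities between vectors hold entrywise. We fix a norm on
$\R^d\times\R^q$ and give each factor the restricted norm. The examples use
$\|(x,w)\|=\|x\|+\|w\|$.

\subsection{Wasserstein and total variation distances}
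Fix $\rho\in[1,\infty)$. The distance $\W_\rho(\mu,\nu)$ is the minimum of
$(\E\|x-y\|^\rho)^{1/\rho}$ over couplings of $x\sim\mu$ and $y\sim\nu$. The
closed ball of radius $\theta$ around $\mu$ is $\B_\theta(\mu)$. Let
$\TV(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. On a set of diameter $D$,
\begin{equation}\label{eq:basic}
\nu\ge(1-\epsilon)\mu\ \Longrightarrow\ \TV(\mu,\nu)\le\epsilon
\ \Longrightarrow\ \W_\rho(\mu,\nu)\le D\epsilon^{1/\rho}.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

Let $\sX\subset\R^d$ be a Borel set of diameter $D<\infty$, let
$\sW\subseteq\R^q$ be a possibly unbounded Borel set, and put
$\sZ=\sX\times\sW$. The nominal system is
\[
x_{t+1}=f(x_t,\omega_t),\qquad x_0\sim\Pb_0,\quad\omega_t\sim\Pb_\omega .
\]
Here $f:\sZ\to\sX$ is Borel, and the noise is i.i.d.\ with a finite $\rho$-th
moment. We write $\sK\mu=f\#(\mu\times\Pb_\omega)$ and $\Pb_t=\sK^t\Pb_0$.
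Ambiguity replaces the input $(x,\omega)$ of $f$ by a nearby input $z$.

\begin{definition}[Models of ambiguity]\label{def:models}
A \emph{move} from $\mu\in\sP(\sX)$ is the joint law of a triple $(x,\omega,z)$
with $(x,\omega)\sim\mu\times\Pb_\omega$ and $z\in\sZ$. Its \emph{result} is the
law of $f(z)$. The move is \emph{$\theta$-admissible}
\begin{itemize}
\item in the \emph{mean model} if $\E\|z-(x,\omega)\|^\rho\le\theta^\rho$;
\item in the \emph{statewise model} if
$\E[\|z-(x,\omega)\|^\rho\mid x]\le\theta^\rho$ almost surely;
\item in the \emph{independent model} if $z=(x,w)$, where $(\omega,w)$ is
independent of $x$ and $\E\|w-\omega\|^\rho\le\theta^\rho$.
\end{itemize}
A \emph{$\theta$-trajectory} is a sequence $(\mu_t)$ in which each $\mu_{t+1}$
results from a $\theta$-admissible move from $\mu_t$. The \emph{exact ambiguity
set} $\sS_t(\theta)$ consists of the values at time $t$ of the
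$\theta$-trajectories starting at $\Pb_0$.
\end{definition}

Each model in the list is contained in the previous one. We call the first two
\emph{state-dependent}. The mean model is the recursion
\[
\sS_{t+1}(\theta)=\bigcup_{\mu\in\sS_t(\theta)}f\#\B_\theta(\mu\times\Pb_\omega),
\]
which the balls of \cite{source} over-approximate.

\begin{example}[Additive noise]\label{ex:additive}
Let $\xi_{t+1}=g(\xi_t)+\omega_t$ in $\R^d$, with $g$ bounded. The variable
$x_t=g(\xi_t)$ is bounded and follows $f(x,w)=g(x+w)$, so Gaussian noise is
covered. Perturbing $x$ has the same effect as perturbing $w$. In the independent
model, each step uses one noise law from $\B_\theta(\Pb_\omega)$, as in
\cite[Problem 1]{additive}. In the statewise model, that law is chosen from the
same ball but may depend on the state.
\end{example}

\begin{problem}\label{prob:main}
Given $\theta>0$, $\epsilon\in(0,1)$ and a Borel set $A\subseteq\sX$, let
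$J_t=\sup_{\mu\in\sS_t(\theta)}\mu(A)$. With a finite computation, find bounds
$\hat J_t$, together with their supremum over $t$, such that
\begin{equation}\label{eq:goal}
J_t\le\hat J_t\le\frac{J_t}{1-\epsilon}\qquad\text{for all }t\ge0 .
\end{equation}
\end{problem}

\begin{example}[The loss caused by balls]
Let $\sX=[-1,1]$, $\Pb_0=\delta_0$ and $f(x,w)=\min\{1,\max\{0,-2x\}\}$. All
reachable laws are supported on $[0,1]$, where $f$ vanishes. Hence
$\sS_t(\theta)\subseteq\B_{2\theta}(\delta_0)$ for every $t$. A ball around
$\delta_0$ also contains point masses on the negative axis. Iterated enclosure in
such balls therefore gives radii with $r_{t+1}\ge\min\{1,2(r_t+\theta)\}$. These
reach $1$ for every $\theta>0$, even if each enclosure is optimal.
\end{example}

\textbf{Approach.} We treat a discretization error of size $h$ as an increase of
the radius from $\theta$ to $\theta+O(h)$. We then show that a trajectory with the
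larger radius can be followed forever, by most of the mass, within the original
radius. A similar argument removes the dependence on the distant past.

\section{Time-Uniform Bounds for the Exact Ambiguity Sets}\label{sec:bounds}

The time scale in our results is set by
\[
p\coloneqq\Big(\frac{\theta}{\theta+D}\Big)^{\rho}.
\]

\begin{theorem}[Forgetting of the initial distribution]\label{th:forget}
In either state-dependent model, the following hold for every Borel $f$.
\begin{enumerate}
\item[i)] For every $\theta$-trajectory $(\mu_t)$ and every $\nu_0\in\sP(\sX)$,
there is a $\theta$-trajectory $(\nu_t)$ starting at $\nu_0$ such that
$\nu_t\ge\big(1-(1-p)^t\big)\mu_t$ for all $t$.
\item[ii)] There is a non-empty convex set $\sS_\infty(\theta)$, independent of
$\Pb_0$, whose Hausdorff distance from $\sS_t(\theta)$ in total variation is at
most $(1-p)^t$.
\end{enumerate}
\end{theorem}

Individual trajectories need not converge, and the nominal system may be periodic
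or have many invariant distributions. The theorem says that the set of reachable
laws converges nevertheless.

\begin{theorem}[Sensitivity to the radius]\label{th:radius}
Let $0<\theta\le\theta'$, and put
\[
s=1-(\theta/\theta')^\rho,\qquad p'=\big(\theta/(\theta'+D)\big)^\rho .
\]
For every $\theta'$-trajectory $(\mu_t)$ there is a $\theta$-trajectory $(\nu_t)$
with $\nu_0=\mu_0$ such that, for all $t$,
\[
\nu_t\ge(1-s)\mu_t\quad\text{in the mean model},\qquad
\nu_t\ge(1-s/p')\mu_t\quad\text{in the statewise model}.
\]
\end{theorem}

\begin{remark}[Sharpness]
Let $\sX=\sW=\{0,D\}$ and $p_0=(\theta/D)^\rho<1$. Take
$\Pb_\omega(\{D\})=p_0$, and let $f=D$ at the input $(D,0)$ and $f=0$ elsewhere.
The constant sequence $\delta_D$ is a $\theta$-trajectory, so
$\delta_D\in\sS_\infty(\theta)$. Every trajectory satisfies
$\mu_{t+1}(\{D\})\le(1-p_0)\mu_t(\{D\})+p_0$. For $\Pb_0=\delta_0$, the distance
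in Theorem~\ref{th:forget} is thus at least $(1-p_0)^t$, and $p_0/p\to1$ as
$\theta/D\to0$. If instead $f(x,w)=w$ and $\Pb_\omega=\delta_0$, the worst-case
probability of $\{D\}$ is $(\theta/D)^\rho$. So the factor $1-s$ in
Theorem~\ref{th:radius} cannot be improved.
\end{remark}

\section{Constructing a finite approximation}\label{sec:algorithm}

\subsection{Discrete moves}
A \emph{quantization of mesh $h$} consists of the following data.
\begin{itemize}
\item A Borel partition $\sR_1,\dots,\sR_N$ of $\sX$ and points
$\bar x_i\in\sR_i$ with $\|x-\bar x_i\|\le h$ on $\sR_i$.
\item A discrete law $\hat\Pb_\omega=\sum_{j=1}^Mb_j\delta_{\bar w_j}$ with
$\W_\rho(\Pb_\omega,\hat\Pb_\omega)\le h$.
\item Numbers $c_{ijk}\ge0$ with
$\big|c_{ijk}-\operatorname{dist}\big((\bar x_i,\bar w_j),f^{-1}(\sR_k)\big)\big|<h$,
for each $k$ such that $f^{-1}(\sR_k)\ne\emptyset$.
\end{itemize}
The dynamics enter only through the numbers $c_{ijk}$. Write
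$[\mu]=(\mu(\sR_i))_{i\le N}$. A \emph{discrete move} from a probability vector
$a$ to a probability vector $a'$ is an array $\gamma_{ijk}\ge0$, vanishing when
$f^{-1}(\sR_k)=\emptyset$, such that
\begin{equation}\label{eq:lp}
\sum_k\gamma_{ijk}=a_ib_j,\qquad\sum_{i,j}\gamma_{ijk}=a'_k,\qquad
\sum_{i,j,k}\gamma_{ijk}c_{ijk}^\rho\le(\theta+3h)^\rho .
\end{equation}
In the statewise model, the last constraint is replaced by
$\sum_{j,k}\gamma_{ijk}c_{ijk}^\rho\le a_i(\theta+3h)^\rho$ for every $i$.

\subsection{One polytope for all large times}
Set $T=\lceil p^{-1}\log(2/\epsilon)\rceil$. For $t<T$, let $\hat\sS_t$ be the set
of vectors reachable from $[\Pb_0]$ by $t$ discrete moves. For every $t\ge T$, let
$\hat\sS_t$ be the set reachable by $T$ discrete moves from an \emph{arbitrary}
probability vector. This defines $T+1$ polytopes, each described by $O(TN^2M)$
variables and linear constraints.

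\begin{theorem}[Propagation with time-uniform relative error]\label{th:lp}
Let $f$ be Borel and $\epsilon\in(0,1)$. Take a quantization of mesh
$h\le\epsilon\theta/(12\rho)$ in the mean model, or
$h\le\epsilon\theta p/(24\rho)$ in the statewise model. Then, for every $t\ge0$:
\begin{enumerate}
\item[i)] $[\mu]\in\hat\sS_t$ for every $\mu\in\sS_t(\theta)$;
\item[ii)] for every $a\in\hat\sS_t$ there is $\mu\in\sS_t(\theta)$ with
$[\mu]\ge(1-\epsilon)a$.
\end{enumerate}
In particular, if $A$ is a union of regions, then
$\hat J_t=\max_{a\in\hat\sS_t}\sum_{k:\sR_k\subseteq A}a_k$ satisfies
\eqref{eq:goal}. Moreover, the set
$\{\sum_ia_i\delta_{\bar x_i}:a\in\hat\sS_t\}$ is within Hausdorff distance
$h+D\epsilon^{1/\rho}$ of $\sS_t(\theta)$ in $\W_\rho$.
\end{theorem}

Splitting each region along $A$ at most doubles $N$, so one can take
$N=O((1+D/h)^d)$ for fixed $d$. For Gaussian or bounded noise and fixed $q$, one
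can take $M$ polynomial in $1/h$. Neither number depends on the horizon or on a
Lipschitz constant.

\begin{corollary}[Polynomial running time]\label{cor:poly}
Fix $d$, $q$, an integer $\rho$ and a rational polyhedral norm, and let
$\Pb_\omega$ be standard Gaussian on $\R^q$. Suppose that $\sX$ is a box, $A$ is a
finite union of boxes, $\Pb_0$ has finite support, and $f$ is affine on each of
finitely many listed polyhedra, with all data rational. Then, in both
state-dependent models, Problem~\ref{prob:main} can be solved in time polynomial
in the input length, $(1+D)/\theta$ and $1/\epsilon$.
\end{corollary}

\begin{remark}[Dual certificates]
In the mean model, choose $\lambda_0,\dots,\lambda_{T-1}\ge0$. Let $V_T(k)$ be $1$
if $\sR_k\subseteq A$ and $0$ otherwise, and set
\[
V_t(i)=\sum_jb_j\max_k\big(V_{t+1}(k)-\lambda_tc_{ijk}^\rho\big).
\]
By linear programming duality,
$(\theta+3h)^\rho\sum_t\lambda_t+\max_iV_0(i)$ is an upper bound on $\hat J_T$,
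with equality for the best multipliers. Thus $T$ numbers certify a bound for all
$t\ge T$.
\end{remark}

\section{Iterative quantization without contraction}\label{sec:scheme}

The scheme of \cite[Section 7]{source} sets $\hat\Pb_0=\Pb_0$ and
\begin{equation}\label{eq:scheme}
\hat\Pb_{t+1}=f\#\Delta_t\#(\hat\Pb_t\times\Pb_\omega),\qquad
\int\|z-\Delta_t(z)\|^\rho\,d(\hat\Pb_t\times\Pb_\omega)(z)\le\theta^\rho,
\end{equation}
where each $\Delta_t:\sZ\to\sZ$ is Borel with finite range. In this section we use
the mean model and define
\[
\sE_t(\theta)=\sup_{\mu\in\sS_t(\theta)}\W_\rho(\mu,\Pb_t).
\]

\begin{proposition}[Exact worst-case error]\label{prop:scheme}
If $\Pb_\omega$ has no atoms, the possible outputs $\hat\Pb_t$ of
\eqref{eq:scheme} form a $\W_\rho$-dense subset of $\sS_t(\theta)$. Hence
$\sE_t(\theta)$ is the smallest error bound that is valid for all quantizers
satisfying \eqref{eq:scheme}.
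\end{proposition}

\begin{theorem}[Conditions for an infinite-horizon guarantee]\label{th:converse}
Let $\sX$ be compact, let $f$ be Lipschitz with any constant, and fix any $\Pb_0$.
\begin{enumerate}
\item[i)] We have $\sup_t\sE_t(\theta)\to0$ as $\theta\downarrow0$ if and only if
\[
m(t)\coloneqq\sup_{\mu,\nu\in\sP(\sX)}\W_\rho(\sK^t\mu,\sK^t\nu)\to0
\quad\text{as }t\to\infty .
\]
\item[ii)] There is $\Gamma<\infty$ with $\limsup_t\sE_t(\theta)\le\Gamma\theta$
for all $\theta>0$ if and only if there are a law $\pi=\sK\pi$ and an integer
$n\ge1$ such that
\begin{equation}\label{eq:eventual}
\W_\rho(\sK^n\mu,\pi)\le\tfrac12\W_\rho(\mu,\pi)
\qquad\text{for all }\mu\in\sP(\sX).
\end{equation}
\end{enumerate}
\end{theorem}

A guarantee for a single initial distribution thus forces a global property of the
system. Condition \eqref{eq:eventual} is much weaker than $\sL_f<1$.

\begin{example}[Bounded drift with Gaussian noise]
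In Example~\ref{ex:additive}, let $g$ be bounded and Lipschitz,
$\Pb_\omega=\mathcal N(0,\sigma^2I)$ with $\sigma>0$, and $\rho=2$, with the
Euclidean norm on $\R^d$. The laws $\mathcal N(x,\sigma^2I)$, $x\in\sX$, have a
common component of some mass $\alpha>0$. So $\sK$ has an invariant law $\pi$, and
convexity of relative entropy together with data processing gives
\[
\KL\big((\sK^t\mu)*\Pb_\omega\,\big\|\,\pi*\Pb_\omega\big)
\le(1-\alpha)^t\,\frac{\W_2(\mu,\pi)^2}{2\sigma^2}.
\]
A Gaussian convolution of a compactly supported law satisfies a logarithmic
Sobolev inequality \cite{bardet}. By \cite{otto}, this implies
$\W_2(\cdot,\pi*\Pb_\omega)^2\le C\,\KL(\cdot\,\|\,\pi*\Pb_\omega)$ for some $C$.
Pushing forward by $g$ yields \eqref{eq:eventual}. The asymptotic error of
\eqref{eq:scheme} is therefore $O(\theta)$, with a constant depending on $g$ and
$\sigma$. This includes the Mountain Car system of \cite{source}.
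\end{example}

\section{Undecidability under independent noise}\label{sec:independent}

The bounds of Theorem~\ref{th:lp} are also sound for the independent model, whose
sets are smaller. The next result shows that no algorithm can make them
arbitrarily tight.

\begin{theorem}[Undecidability]\label{th:undecidable}
Let $d\in\{1,2\}$, use the maximum norm on $\R^d$, and let
$\Pb_\omega=\mathcal N(0,I_d)$, $\rho\ge1$ and $0<\theta\le10^{-3}$. There exist
\begin{itemize}
\item a bounded continuous map $g:\R^d\to\R^d$ with finitely many rational affine
pieces,
\item a union $A$ of three rational cubes, and
\item a computable sequence of initial laws, each uniform on four rational points,
\end{itemize}
with the following property. In the independent model for $f(x,w)=g(x+w)$, each of
these initial laws satisfies one of
\begin{enumerate}
\item[a)] $\mu(A)=1$ for some $t$ and some $\mu\in\sS_t(\theta)$;
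\item[b)] $\mu(A)\le4/5$ for all $t$ and all $\mu\in\sS_t(10^{-3})$,
\end{enumerate}
and no algorithm decides which. For $d=2$, case a) is attained with the same noise
law at every step.
\end{theorem}

The last sentence covers i.i.d.\ noise with an unknown law, which is the ambiguous
noise setting of \cite[Section 7]{source}. The obstruction survives both an error
in the probability and a large error in the radius. Corollary~\ref{cor:poly}
applies to the same systems when $\rho$ is an integer. Hence allowing the noise
law to depend on the state, within the same ball, turns an undecidable
approximation problem into a polynomial one.

In the proof, the four initial atoms move as four particles driven by the same
noise. Two of them simulate a counter machine. The other two amplify any deviation
from a finite set of legal noise values, in opposite directions, so that no common
shift can cancel it.

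\section{Conclusion and future direction}

On a bounded state space, state-dependent Wasserstein ambiguity can be propagated
for all times to any relative accuracy, with no stability or continuity
assumption. Requiring independent noise makes the same task undecidable. The
positive results have limitations. The linear programs grow exponentially with the
dimension, and we have not tested them numerically. Extracting the smallest
Wasserstein ball around a given center from $\hat\sS_t$ is a convex maximization,
for which we claim no polynomial algorithm. Natural next steps are to treat
unbounded dissipative systems, to optimize over controllers, and to settle the
scalar independent problem with a constant noise law.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorems~\ref{th:forget} and~\ref{th:radius}}
In the state-dependent models, admissibility means
\[
\E\big[(\|z-(x,\omega)\|^\rho-\theta^\rho)\mathbf 1_B(x)\big]\le0
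\]
for $B=\sX$ (mean model) or for every Borel $B$ (statewise model). This condition
is linear in the move. Hence a mixture of admissible moves is an admissible move
from the mixture of their starting laws, and its result is the mixture of their
results. The \emph{nominal move} $z=(x,\omega)$ has zero cost.

\begin{lemma}\label{lem:track}
Let $\theta,\theta',s,p'$ be as in Theorem~\ref{th:radius}. In either
state-dependent model, let $(\mu_t)$ be a $\theta'$-trajectory, and let
$\nu_0\ge a_0\mu_0$ with $a_0\in[0,1]$. There is a $\theta$-trajectory from $\nu_0$
with $\nu_t\ge a_t\mu_t$, where
\[
a_{t+1}=(1-s)a_t+p'(1-a_t).
\]
\end{lemma}

\begin{proof}
Write $\nu_t=a_t\mu_t+(1-a_t)\xi$ with $\xi\in\sP(\sX)$. Let $\gamma$ be a
$\theta'$-admissible move from $\mu_t$ with result $\mu_{t+1}$.

Mix $\gamma$ and the nominal move from $\mu_t$ with weights $1-s$ and $s$. Since
$(1-s)\theta'^\rho=\theta^\rho$, this gives a $\theta$-admissible move $\gamma_1$
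from $\mu_t$. Its result is at least $(1-s)\mu_{t+1}$.

Next draw $(\tilde x,\omega,z)\sim\gamma$ and, independently, $x\sim\xi$. Then
$(x,\omega,z)$ is a move from $\xi$ with result $\mu_{t+1}$. We have
$\|z-(x,\omega)\|\le\|z-(\tilde x,\omega)\|+D$, so Minkowski's inequality gives
\[
\E[\|z-(x,\omega)\|^\rho\mid x]\le(\theta'+D)^\rho .
\]
Mix this move and the nominal move from $\xi$ with weights $p'$ and $1-p'$. This
gives a $\theta$-admissible move $\gamma_2$ from $\xi$ whose result is at least
$p'\mu_{t+1}$. The move $a_t\gamma_1+(1-a_t)\gamma_2$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forget}]
Part i) is Lemma~\ref{lem:track} with $\theta'=\theta$ and $a_0=0$.

For ii), let $\sU_t$ be the set of values at time $t$ of $\theta$-trajectories with
arbitrary initial law. These sets are convex and decreasing, and
$\sS_t(\theta)\subseteq\sU_t$. Define
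\[
\sS_\infty(\theta)=\bigcap_t\overline{\sU_t},
\]
with closures taken in total variation. By i) and \eqref{eq:basic}, every element
of $\overline{\sU_t}$, and hence of $\sS_\infty(\theta)$, has distance at most
$(1-p)^t$ from $\sS_t(\theta)$.

Conversely, let $t'>t$. Applying i) with $\nu_0\in\sU_{t'-t}$ shows that every
element of $\sU_t$ is within $(1-p)^t$ of an element of $\sU_{t'}$. Start from
$\mu\in\sU_t$ and repeat this along times $t=t_0<t_1<\cdots$. We obtain a Cauchy
sequence. Its limit lies in $\sS_\infty(\theta)$, within $\sum_k(1-p)^{t_k}$ of
$\mu$. This sum can be made arbitrarily close to $(1-p)^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:radius}]
In the mean model, take $\nu_t=(1-s)\mu_t+s\sK^t\mu_0$. Mixing the move from
$\mu_t$ with the nominal move from $\sK^t\mu_0$ has expected cost at most
$(1-s)\theta'^\rho=\theta^\rho$. In the statewise model, use Lemma~\ref{lem:track}
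with $a_0=1$. Then $1-a_{t+1}\le s+(1-p')(1-a_t)$, so $1-a_t\le s/p'$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lp} and Corollary~\ref{cor:poly}}

\begin{lemma}\label{lem:sim}
In either state-dependent model:
\begin{enumerate}
\item[i)] if a $\theta$-admissible move from $\mu$ has result $\mu'$, there is a
discrete move from $[\mu]$ to $[\mu']$;
\item[ii)] if there is a discrete move from $[\mu]$ to $a'$, some
$(\theta+6h)$-admissible move from $\mu$ has a result $\mu'$ with $[\mu']=a'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a coupling of $\omega\sim\Pb_\omega$ and $j\sim b$ with
$\E\|\omega-\bar w_j\|^\rho\le h^\rho$.

For i), take the move $(x,\omega,z)$ and draw $j$ given $\omega$ from this
coupling, using fresh randomness. Then $(\omega,j)$ is independent of $x$. Define
$i$ and $k$ by $x\in\sR_i$ and $f(z)\in\sR_k$, and let $\gamma_{ijk}$ be the law of
$(i,j,k)$. The equalities in \eqref{eq:lp} hold. Since $z\in f^{-1}(\sR_k)$,
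\[
c_{ijk}\le h+\|z-(\bar x_i,\bar w_j)\|
\le\|z-(x,\omega)\|+2h+\|\omega-\bar w_j\|.
\]
Minkowski's inequality gives the cost constraint. In the statewise model it is
applied conditionally on $i$.

For ii), choose $z_{ijk}\in f^{-1}(\sR_k)$ within distance $c_{ijk}+h$ of
$(\bar x_i,\bar w_j)$. Draw $x\sim\mu$ and, independently, $(\omega,j)$. Let
$\sR_i$ contain $x$. Draw $k$ with probability $\gamma_{ijk}/(\mu(\sR_i)b_j)$, and
set $z=z_{ijk}$. The result has region probabilities $a'$, and
\[
\|z-(x,\omega)\|\le c_{ijk}+2h+\|\omega-\bar w_j\|.
\]
Minkowski's inequality, applied conditionally on $x$ in the statewise model, gives
the radius $\theta+6h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lp}]
Part i) follows by applying Lemma~\ref{lem:sim}~i) to the last $\min\{t,T\}$ moves
of a trajectory.

For ii), let $\theta'=\theta+6h$ and $\tau=\min\{t,T\}$. By
Lemma~\ref{lem:sim}~ii), $a=[\mu_\tau]$ for a $\theta'$-trajectory $(\mu_i)$, which
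we can start at $\Pb_0$ if $t<T$. We have
\[
s=1-(1+6h/\theta)^{-\rho}\le6\rho h/\theta .
\]
In the mean model this gives $s\le\epsilon/2$. In the statewise model it gives
$s\le\epsilon p/4$ and $p'\ge(1-s)p\ge p/2$, so $s/p'\le\epsilon/2$. In both
cases, Theorem~\ref{th:radius} provides a $\theta$-trajectory $(\nu_i)$ from
$\mu_0$ with $\nu_\tau\ge(1-\epsilon/2)\mu_\tau$. This proves ii) for $t<T$.

For $t\ge T$, apply Theorem~\ref{th:forget}~i) to $(\nu_i)$ with the initial law
$\Pb_{t-T}\in\sS_{t-T}(\theta)$. Since $(1-p)^T\le\epsilon/2$, we obtain
$\mu\in\sS_t(\theta)$ with
\[
\mu\ge(1-\epsilon/2)\nu_T\ge(1-\epsilon)\mu_T .
\]
Inequality \eqref{eq:goal} follows from i) and ii). The Hausdorff bound follows
from \eqref{eq:basic} and
$\W_\rho\big(\mu,\sum_i\mu(\sR_i)\delta_{\bar x_i}\big)\le h$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Partition $\sX$ into boxes of diameter at most $h$ that refine $A$, allowing open
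faces and lower-dimensional boxes. Obtain $\hat\Pb_\omega$ by truncating the
Gaussian, rounding to a rational grid and approximating the weights by rationals.
Both constructions have polynomial size and cost in fixed dimension. Each
$f^{-1}(\sR_k)$ is a union of explicitly given polyhedra, possibly with strict
inequalities. Linear programming decides which are non-empty and computes the
distance to their closures. It remains to solve $T+1$ linear programs of
polynomial size. The largest of their values is $\sup_t\hat J_t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:scheme}}
A quantizer in \eqref{eq:scheme} defines the admissible move
$z=\Delta_t(x,\omega)$, so $\hat\Pb_t\in\sS_t(\theta)$. For density,
Theorem~\ref{th:radius} and \eqref{eq:basic} show that it suffices to approximate
a $\theta_0$-trajectory $(\mu_t)$ from $\Pb_0$ with $\theta_0<\theta$. Write
$\mu_{t+1}=f\#\Q_t$ with $\Q_t\in\B_{\theta_0}(\mu_t\times\Pb_\omega)$. Let
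$0<\eta\le(\theta-\theta_0)/2$, and assume inductively that
$\W_\rho(\hat\Pb_t,\mu_t)\le\eta$.

There is a finitely supported law $\Q'$ on $\sZ$ with $\W_\rho(\Q',\Q_t)\le\eta$
and $\W_\rho(f\#\Q',\mu_{t+1})\le\eta$. Indeed, for empirical measures of i.i.d.\
samples from $\Q_t$, both distances tend to zero almost surely. Then
\[
\W_\rho(\hat\Pb_t\times\Pb_\omega,\Q')\le\theta_0+2\eta\le\theta .
\]
The Dvoretzky--Wald--Wolfowitz theorem \cite{dww} states that, for finitely many
finite atomless measures, any finite measurable partition of unity can be replaced
by a measurable partition with the same integrals. Apply it to the conditional
probabilities of an optimal coupling. As measures, use $\hat\Pb_t\times\Pb_\omega$
and its weightings by $\|z-c\|^\rho$, for the atoms $c$ of $\Q'$. This gives a map
$\Delta_t$ that pushes $\hat\Pb_t\times\Pb_\omega$ to $\Q'$ at the optimal cost.
Hence $\W_\rho(\hat\Pb_{t+1},\mu_{t+1})\le\eta$. \qed

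\subsection{Proof of Theorem~\ref{th:converse}}
Put $C_n=\sum_{i=1}^n\sL_f^i$. By induction on $n$, every $\theta$-trajectory
satisfies
\begin{equation}\label{eq:window}
\W_\rho(\mu_{t+n},\sK^n\mu_t)\le C_n\theta .
\end{equation}
Every sequence $(\sK^t\mu)$ is a $\theta$-trajectory. So
Theorem~\ref{th:forget}~i), with $\nu_0=\Pb_0$, and \eqref{eq:basic} give
\begin{equation}\label{eq:mix}
m(t)\le2\sE_t(\theta)+2D(1-p)^{t/\rho}.
\end{equation}

\emph{Part i).} By \eqref{eq:window}, $\sup_t\sE_t(\theta)\le C_n\theta+m(n)$ for
every $n$. This proves sufficiency. For necessity, let $t\to\infty$ and then
$\theta\downarrow0$ in \eqref{eq:mix}.

\emph{Part ii), sufficiency.} By \eqref{eq:eventual} and \eqref{eq:window},
\[
\W_\rho(\mu_{t+n},\pi)\le\tfrac12\W_\rho(\mu_t,\pi)+C_n\theta .
\]
Hence $\W_\rho(\mu_t,\pi)\le2^{-\lfloor t/n\rfloor}D+2C_n\theta$. Since also
$\Pb_t\to\pi$, we can take $\Gamma=2C_n$.

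\emph{Part ii), necessity.} We may assume $\Gamma\ge1$. By \eqref{eq:mix},
$m(t)\to0$. So $(\Pb_t)$ is Cauchy, and its limit $\pi$ is invariant by continuity
of $\sK$. Theorem~\ref{th:forget}~ii) now gives
$\sS_\infty(\theta)\subseteq\B_{\Gamma\theta}(\pi)$. A trajectory from $\pi$ can be
preceded by any number of nominal moves, so its values lie in every $\sU_t$. Thus,
for every $\theta>0$,
\begin{equation}\label{eq:stay}
\text{every $\theta$-trajectory from $\pi$ stays in }\B_{\Gamma\theta}(\pi).
\end{equation}

Fix $\mu$ with $r=\W_\rho(\mu,\pi)>0$, and put $\mu_t=\sK^t\mu$. The sequence
$\pi,\mu_1,\mu_2,\dots$ is an $r$-trajectory. So $\W_\rho(\mu_t,\pi)\le\Gamma r$
for all $t\ge0$. Define
\[
\nu_t=\frac tn\mu_t+\Big(1-\frac tn\Big)\pi,\qquad0\le t\le n .
\]
To pass from $\nu_t$ to $\nu_{t+1}$, transport the component $\pi/n$ to $\mu_t/n$
and then apply $\sK$. The expected cost is at most $(\Gamma r)^\rho/n$. Therefore
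$(\nu_t)$ is a $\Gamma rn^{-1/\rho}$-trajectory from $\pi$ that ends at $\mu_n$. By
\eqref{eq:stay}, $\W_\rho(\mu_n,\pi)\le\Gamma^2n^{-1/\rho}r$. Any
$n\ge(2\Gamma^2)^\rho$ gives \eqref{eq:eventual}. \qed

\subsection{Proof of Theorem~\ref{th:undecidable}}
The notation in this proof is local. We write $|\cdot|$ for the maximum norm and
$u$ for the first coordinate vector.

We use Minsky's theorem \cite{minsky}: there is a two-counter machine whose
halting, as a function of its initial counters, is undecidable. Its control states
are $0,\dots,n-1$, and it starts in a non-halting state. At each step, the control
state and the pair $a\in\{0,1\}^2$ of zero tests determine the next control state
and a change in $\{-1,0,1\}$ of each counter. A counter that tests zero is not
decreased. We call $a$ a \emph{letter}.

\medskip\noindent\emph{Step 1: legal noise values.}
For each letter $a$, choose a law $\Q_a$ with finite support
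$E_a\subset\R^d$, consisting of rational points, such that
$\W_\rho(\Q_a,\Pb_\omega)<\theta$. Let $E=\bigcup_aE_a$. After a small generic
rational perturbation of the atoms, the sets $E_a$ are disjoint, and different
ordered pairs of distinct points of $E$ have different differences. Choose a
rational $s\in(0,10^{-3})$ such that distinct elements of $E-E$ are more than $4s$
apart. Choose an integer $\Lambda\ge100$ with $|e|\le\Lambda-1$ on $E$, and put
$L=10\Lambda$.

Define four \emph{homes} and an \emph{exit} $H_*$ by
\[
H_-=-Lu,\quad H_+=2Lu,\quad H_1=6Lu,\quad H_2=11Lu,\qquad H_*=15Lu .
\]
Two properties are checked directly:
\begin{itemize}
\item[(H1)] the sum of two homes, equal or not, is not a home;
\item[(H2)] the only difference of two homes that equals $3Lu$ is $H_+-H_-$.
\end{itemize}
Let $B$ be the union of the closed cubes of radius $\Lambda$ around the four homes.
Let $A$ be the union of such cubes around $H_-$, $H_+$ and $H_*$, and let
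$\sX=[-16L,16L]^d$.

Every $\Q\in\B_{10^{-3}}(\Pb_\omega)$ satisfies
\begin{equation}\label{eq:noise}
\Q(|w|>\Lambda)\le0.03,\qquad\sup_c\Q(|w-c|\le s)\le0.07 .
\end{equation}
The first bound is Markov's inequality, since $\E|w|\le3$. For the second, a
coupling with the Gaussian gives the bound
$2(s+0.05)/\sqrt{2\pi}+10^{-3}/0.05$.

\medskip\noindent\emph{Step 2: the workers.}
For $d=1$, worker $j\in\{1,2\}$ stores the control state $i$ and the counter $c_j$
at the position $H_j+v$, with the code
\[
v=s\,(2i+2^{-c_j})/(2n).
\]
Given a letter $a$, it goes to $0$ if $a_j$ is not the true zero test of $c_j$.
Otherwise it performs the transition prescribed by $(i,a)$. It goes to $H_*$ if the
new control state is halting, and to the position of its new code if not.

For $d=2$, both workers store the whole configuration, with the code
\[
v=\big(s(2i+2^{-c_1})/(2n),\ s2^{-c_2}\big).
\]
They ignore the letter, perform the true transition, and go to $H_*$ on halting.

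In both cases, the codes with a given control state and given outcomes of the
stored zero tests lie in a compact rational box in $[0,s]^d$, because
$2^{-c}\in[0,1/2]\cup\{1\}$. These boxes, some of them degenerate, are disjoint.
On each of them the new position is an affine function of $v$. Triangulate
$[-2s,2s]^d$ compatibly with the boxes, use these affine values at their vertices
and $0$ at all other vertices, and interpolate. This gives continuous piecewise
affine maps $F_{j,a}:\R^d\to\sX$ that vanish for $|v|\ge2s$. Set
\[
g_0(y)=\sum_{j=1}^2\sum_a\sum_{e\in E_a}F_{j,a}(y-H_j-e).
\]
The summands have disjoint supports. Let $K\ge1$ be a rational Lipschitz constant
of $g_0$.

Given $e_0,e_1,\dots\in E$, an \emph{ideal worker} starts at its initial code and
follows $\bar y_{t+1}=g_0(\bar y_t+e_t)$. It is always at a code position, at $H_*$
or at $0$, and from the last two it goes to $0$. If both ideal workers are at $H_*$
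at the same time, then the machine halts. This is immediate for $d=2$. For $d=1$,
both workers have then accepted every letter, so by induction every letter was the
true pair of zero tests.

\medskip\noindent\emph{Step 3: the guards.}
Put $r=\min\{s,1/(4K)\}$ and $M=L/r\ge2K$. Define
\[
g(y)=g_0(y)+\sum_{H\in\{H_-,H_+\}}\sum_{e\in E}
H\,\max\Big\{0,\,1-\frac{|y-H-e|}{r}\Big\}.
\]
All summands have disjoint supports. The map $g$ is continuous and piecewise
affine, takes values in $\sX$, and vanishes outside $B$. It does not depend on the
input of the machine.

The initial law is uniform on $H_-$, $H_+$ and the two initial worker positions. We
call the particles that start at $H_\pm$ the \emph{guards}. A trajectory of the
independent model is generated by independent noises $w_t\sim\Q_t$. If all four
particles follow $y_{t+1}=g(y_t+w_t)$ with the same noises, then $\mu_t$ is the
expectation of their empirical law.

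Suppose that the machine halts. For $d=1$, use at each step the law $\Q_a$ of the
true letter. For $d=2$, use any fixed $\Q_a$. The guards stay at $H_\pm$, and the
workers reach $H_*$ together. This is case a).

From now on, assume that the machine does not halt and that
$\Q_t\in\B_{10^{-3}}(\Pb_\omega)$ is arbitrary. We prove b).

\medskip\noindent\emph{Step 4: regular steps.}
Suppose that the guards are at $H_-+\alpha_tu$ and $H_+-\beta_tu$, with
$\alpha_t\in[0,L]$ and $\beta_t\in[0,2L]$. Put $\delta_t=\alpha_t+\beta_t$. Call
step $t$ \emph{regular} if $w_t=e_t+\varepsilon_t$ for some $e_t\in E$ such that
both
\[
v^-=\varepsilon_t+\alpha_tu\qquad\text{and}\qquad v^+=\varepsilon_t-\beta_tu
\]
have norm less than $r$. After a regular step the guards have the same form, with
$\alpha_{t+1}=M|v^-|$ and $\beta_{t+1}=2M|v^+|$. We use these definitions up to and
including the first irregular step.

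We have $v^--v^+=\delta_tu$, and $\varepsilon_t$ is a convex combination of $v^-$
and $v^+$. Therefore a regular step satisfies
\begin{equation}\label{eq:amplify}
\delta_t<2r,\qquad|\varepsilon_t|<r,\qquad
\delta_{t+1}\ge M\max\{\delta_t,|\varepsilon_t|\}.
\end{equation}
If steps $0,\dots,t$ are regular, \eqref{eq:amplify} gives
$|\varepsilon_i|\le2rM^{-(t-i)}$ for all $i\le t$. Hence
\[
\sum_{i\le t}K^{t-i}|\varepsilon_i|\le4r .
\]
By induction on $t$, this sum bounds the distance between the input $y_t+w_t$ of a
worker and the ideal input $\bar y_t+e_t$. Indeed, within distance $4r$ of an ideal
input we have $g=g_0$, which is $K$-Lipschitz. Thus each worker stays within
$4Kr\le1$ of its ideal position, and it lies in $A$ only if that position is $H_*$.
By Step 2, \emph{as long as all steps are regular, at most three particles lie in
$A$.}

\medskip\noindent\emph{Step 5: the first irregular step.}
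Say that an \emph{escape} occurs if the first irregular step sends neither guard to
$0$. We show that this has probability at most $0.1$. Condition on regular steps
$0,\dots,t-1$, and suppose that step $t$ sends neither guard to $0$. If the input
of each guard lies in the cube of its own home, there are $e^-,e^+\in E$ with
\begin{equation}\label{eq:pair}
|w_t+\alpha_tu-e^-|<r,\qquad|w_t-\beta_tu-e^+|<r,
\qquad|e^--e^+-\delta_tu|<2r .
\end{equation}

First let $\delta_t\le2r$. Both inputs lie in $B$ and differ by $(3L-\delta_t)u$.
By (H2), they lie in the cubes of $H_-$ and $H_+$. Then \eqref{eq:pair} gives
$|e^--e^+|<4s$, so $e^-=e^+$ and the step is regular. No escape is possible in this
case.

Now let $\delta_t>2r$, so that step $t$ is necessarily irregular. If
$|w_t|\le\Lambda$, each guard can reach $B$ only in the cube of its own home, so
\eqref{eq:pair} holds. The difference $e^--e^+$ is then non-zero, and it is
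determined by $\delta_t$ because of the choice of $s$. It determines $e^-$ by the
choice of $E$. So $w_t$ lies in a cube of radius $r$ that is fixed by the past. By
\eqref{eq:noise}, the conditional probability of an escape is at most
$0.03+0.07$.

The events ``steps $0,\dots,t-1$ are regular and $\delta_t>2r$'' are disjoint for
different $t$. The total probability of an escape is therefore at most $0.1$.

\medskip\noindent\emph{Step 6: mass lost to the origin is not recovered.}
We claim that for every law $\nu$ and every $\Q\in\B_{10^{-3}}(\Pb_\omega)$,
\begin{equation}\label{eq:dead}
\nu(y\ne0)\le3/4\quad\Longrightarrow\quad\big(g\#(\nu*\Q)\big)(y\ne0)\le3/4 .
\end{equation}
Let $b=\Q(B)$, so that $b\le0.03$ by \eqref{eq:noise}. We bound the probability
that $g(y+w)\ne0$ in three cases.
\begin{itemize}
\item If $y=0$, it is at most $b$.
\item If $y$ is within $2\Lambda$ of a home and $w\in B$, then $y+w$ is within
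$3\Lambda$ of a sum of two homes. By (H1) it lies outside $B$. So the probability
is at most $1-b$.
\item For any other $y$, reaching $B$ requires $|w|>\Lambda$. So the probability is
at most $0.03\le1-b$.
\end{itemize}
With $\eta=\nu(y\ne0)\le3/4$, the new mass away from the origin is at most
$(1-b)\eta+b(1-\eta)\le3/4$. This proves \eqref{eq:dead}.

\medskip\noindent\emph{Step 7: conclusion.}
Fix $t$. If steps $0,\dots,t-1$ are regular, the fraction of particles in $A$ is at
most $3/4$ by Step 4. Suppose instead that the first irregular step $\tau<t$ is not
an escape. Then a guard is at $0$ at time $\tau+1$. Condition on
$w_0,\dots,w_\tau$, and apply \eqref{eq:dead} repeatedly, starting from the
empirical law at that time. This is valid because the later noises are independent
of the past. Since $0\notin A$, the conditional expected fraction in $A$ at time
$t$ is again at most $3/4$. The remaining event has probability at most $0.1$ by
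Step 5. Hence
\[
\mu_t(A)\le\tfrac34+\tfrac14\cdot0.1<\tfrac45 .
\]
Thus a) holds if the machine halts and b) holds if it does not. \qed

\end{document}
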